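# Stochastic Online Scheduling with a Random Precedence Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to minimize the expected sum of weighted completion times when a job is revealed only after its predecessors have completed, and the jobs, precedence constraints and weights are drawn from a known distribution. The benchmark is the best policy that knows the distribution but not its realization. We introduce the *information width* $k$ of the distribution. Roughly, it is the number of available jobs that must be held back in order to learn nothing new about the weight of a given future job.

On a single machine, a round robin rule driven by conditional expected weights is a $2k$-approximation. This holds with preemption and, if durations are independent given their revealed distributions, without it. The rule is efficient for branching projects with joins, where $k=1$. It is also efficient for explicitly given networks in which each weight depends on independent outcomes along $k$ chains of predecessors. For these networks, no deterministic polynomial-time policy achieves $2k-\varepsilon$, assuming the Small Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$.

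On identical parallel machines, we obtain for branching projects a preemptive $3$-approximation and a non-preemptive $O(1+\Delta)$-approximation, where $\Delta$ bounds the squared coefficient of variation of the durations. For networks with $n$ potential jobs we obtain a preemptive $O(k+\log n)$-approximation.

## 1 Introduction

In many projects, the remaining work is discovered by doing the work. A test decides which experiments follow, and a procedure call creates subtasks whose results must be joined later. Megow and Vredeveld [14] study this situation in a model that reveals a job when its last predecessor completes. For the sum of weighted completion times of $n$ jobs on one machine, they show that the best competitive ratio is $\Theta(n)$, attained by a rule that ignores the weights. Their scheduler has stochastic information on processing times and none on the graph, while their benchmark knows the graph.

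Stochastic scheduling suggests a different question. Suppose that the graph is random too, and that the benchmark has to discover it in the same way as the scheduler. Which distributions then admit good and efficient policies? Two extreme cases are well understood: random forests, and arbitrary graphs that are known in advance. We treat uncertainty and general precedence constraints together, and we identify a parameter that determines the approximability on a single machine.

### 1.1 Problem definition

There are $m$ identical machines and a countable set of potential jobs. A *scenario* $\omega$ specifies a finite subset of these jobs and a partial order $\prec$ on it. For each of its jobs $j$, it also specifies a processing time $P_j\ge0$, a weight $W_j\ge0$, a *label* and an *outcome*. Labels and outcomes are arbitrary side information. Absent jobs have weight zero. The scenario is drawn from a known *prior* with countable support and finite expected total weight. We consider only scenarios of positive probability, and we assume that each $P_j$ takes finitely many values.

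A *state* is a vector $e$, where $e_j$ is the processing that job $j$ has received. A job is *revealed* if all its predecessors are complete. A revealed job is *complete* if $e_j=P_j$, and *available* otherwise. The state is *feasible* if $0\le e_j\le P_j$ for revealed jobs and $e_j=0$ for all others.

For every revealed job, the scheduler sees its name, predecessors, weight and label, and whether it is complete. It also sees the outcomes of the complete jobs. The *cell* $[e,\omega]$ is the set of scenarios in which $e$ is feasible and the scheduler sees the same as in $\omega$.

We consider two settings.

- **With preemption**, a policy runs the available jobs at rates $r_j(t)\in[0,1]$ of total at most $m$. At time zero and at every completion, it uses what it has seen to plan the rates until the next completion.
- **Without preemption**, we treat durations as in [14]. The label of $j$ contains a distribution with mean $P_j$, from which the actual duration $Y_j$ is drawn. Given the scenario, the durations are independent.

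A policy must eventually complete all jobs, and its cost is $\mathbb E[\sum_jW_jC_j]$, where $C_j$ is the completion time of $j$. It is a *$\rho$-approximation* if its cost is at most $\rho$ times that of every policy in the same setting. The competing policies know the prior and have unlimited computing power.

Let $H=[e,\omega]$ be a cell. The *posterior weight* $M_c$ of a potential job $c$ is $\mathbb E[W_c\mid H]$ if $c$ is not complete, and zero otherwise.

**Definition.** Let $M_c>0$. A set $B$ of available jobs is a *guard* of $c$ in $H$ if, for every $\omega'\in H$ and every state $e'\ge e$ that is feasible in $\omega'$ and agrees with $e$ on $B$,
$$c\text{ is not complete in }e'\qquad\text{and}\qquad \mathbb E\big[W_c\mid [e',\omega']\big]=M_c .$$
The prior has *information width* at most $k$ if in every cell each job of positive posterior weight has a guard of size at most $k$.

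The set of all available jobs is always a guard. In the following two classes of priors, much smaller guards exist.

**Branching projects.** There are finitely many job types. Each type has a weight and a finitely supported distribution over pairs consisting of a processing time and an *offspring*. An offspring is a finite partially ordered set of typed jobs, some of which are marked.

The project starts with a given partially ordered set of typed jobs. Each job is labeled by its type and draws its pair independently. When job $j$ completes, its offspring is shown as its outcome and is created as a set of successors of $j$. Every job that was waiting for $j$ must then also wait for the marked children of $j$. We assume that the expected number of jobs is finite. This class contains recursive fork-join programs with independent random branching.

**Conditional networks.** A partial order on $n$ potential jobs is given, and their outcomes $X_j$ are independent and take finitely many values. The processing time $P_j$ is any function of $X_j$ and the outcomes of the predecessors of $j$. Labels depend only on outcomes of predecessors. The weight $W_c$ is any function of the outcomes of a set $D_c$ of predecessors of $c$. A job that does not materialize has processing time and weight zero.

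The network has *width $k$* if every $D_c$ is covered by $k$ chains. It is *explicit* if the outcome distributions are listed and the functions are given by decision trees. For example, the width is one if the weight of each job is decided by a sequence of nested branches, whatever other precedence constraints are present.

### 1.2 Previous work

For a known deterministic instance, Hall et al. [8] give a $2$-approximation on one machine and a preemptive $3$-approximation on parallel machines. The factor $2$ is optimal under a variant of the Unique Games Conjecture [1]. For a known graph and independent random durations, Skutella and Uetz [17] give a non-preemptive $O(1+\Delta)$-approximation on parallel machines.

Garg et al. [6] show that, with preemption, a constant ratio is possible without knowing the processing times. Lassota et al. [12] study online precedence constraints with predictions, and obtain constant ratios for out-forests from accurate predictions of total successor weights. The result closest to ours is the following.

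**Theorem 1** (Jäger and Warode [10]). *If the graph and the weights are known, then weighted round robin rules that do not know the processing times are $2$-competitive on one machine and $3$-competitive on identical parallel machines.*

Their single machine rule passes the weight of each waiting job to an arbitrary available predecessor. Our policies build on this rule.

Random job sets are classical when they form a forest. Index policies are optimal on one server in Klimov's model [11] and for branching bandits [18]. Bücker, Neumann and Rubach [3] solve single machine problems on tree-like stochastic project networks. These results do not cover general joins, for which even the deterministic problem is NP-hard.

Finally, the online bounds of [14] are related to offline scheduling with AND/OR constraints [5]. Happach and Schulz [9] give a $(2k+\varepsilon)$-approximation for a class of deterministic AND/OR problems with at most $k$ OR-predecessors per job. A guard resembles such a set of OR-predecessors: one of its jobs must be processed before anything is learned.

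### 1.3 Our results

Table 1 summarizes our bounds. The first row settles the single machine approximability of explicit conditional networks for every fixed width, under the stated hypothesis. For branching projects, we recover the guarantees of Theorem 1, and the order of the guarantee of [17], although the job set is unknown and its size unbounded. We are not aware of earlier constant guarantees for such projects.

| setting | prior | guarantee | known graph and weights |
|---|---|---|---|
| one machine, with or without preemption | information width $k$ | $2k$ (tight) | $2$ [8, 10] |
| $m$ machines, preemptive | branching project | $3$ | $3$ [10] |
| $m$ machines, non-preemptive | branching project | $32\Delta+42$ | $O(1+\Delta)$ [17] |
| $m$ machines, preemptive | conditional network of width $k$ | $O(k+\log n)$ | $3$ [10] |

Table 1: Guarantees against the best policy that knows the prior. Tightness refers to deterministic polynomial-time policies and assumes the Small Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$. In the third row, $\mathrm{Var}[Y_j\mid\omega]\le\Delta P_j^2$.

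For a general prior, our single machine policy must be supplied with posterior weights and guards. For branching projects and explicit networks, both can be computed in polynomial time.

The analysis cannot use a lower bound for each scenario separately, because a scheduler that knows the scenario may be far better than every policy. Instead, we run our policy and its competitor on the same scenario and condition on both histories. Until the competitor catches up with us on a guard of $c$, its additional knowledge says nothing about $W_c$. This permits the usual comparison of pairs of jobs, with posterior weights in place of true ones.

## 2 Scheduling on a single machine

We begin with an example. It shows that the benchmark cannot be allowed to know the scenario, and that the choice of predecessor in the rule of [10] now matters.

**Example 1.** For $i=1,\dots,N$, there are a unit job $a_i$, a job $g_i$ of length $\lambda$, and a job $c_i$ of length zero that succeeds both. The outcome of $a_i$ is positive with probability $1/N$. In that case $c_i$ has weight one. All other weights are zero, and the network has width one.

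Let $\lambda=0$. The completion time of $a_i$ is independent of its outcome, so every policy has cost at least $(N+1)/2$. A scheduler that knows the outcomes has cost at most $2$.

Now let $\lambda=N$. If each $c_i$ first passes its expected weight to $g_i$, then round robin has cost at least $N^2$. Running all jobs $a_i$ first, followed by the jobs $g_i$ that matter, costs at most $3N$.

Since predecessor sets are shown, what is seen in a state determines what is seen in every smaller feasible state. This has two consequences.

- **(F1)** The cells that a deterministic policy reaches at time $t$ partition the scenarios, and the partition gets finer as $t$ grows. Within a cell, the schedule on $[0,t]$ is the same.
- **(F2)** If $e$ and $e^*$ are feasible in $\omega$, then so is their componentwise maximum $e\vee e^*$, and $[e\vee e^*,\omega]\subseteq[e,\omega]\cap[e^*,\omega]$.

We write ALG for our policy and OPT for an arbitrary competitor, and we use the same symbols for their costs. Starred quantities refer to OPT. By fixing its random bits, we may assume that OPT is deterministic. Let $M_c(t)$ be the posterior weight in the cell of ALG at time $t$, and let $M(t)=\sum_cM_c(t)$. Then
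$$\mathrm{ALG}=\int_0^\infty\mathbb E[M(t)]\,dt.\tag{1}$$

The policy *Posterior Round Robin* (PRR) works as follows. Each job $c$ with $M_c>0$ chooses a guard $B_c$ of size at most $k$ and divides its weight equally within it. An available job $j$ runs at rate
$$r_j=\frac1M\sum_{c:\,j\in B_c}\frac{M_c}{|B_c|}.$$
Once $M=0$, all our policies finish the remaining jobs arbitrarily.

Cells and guards change only when some $e_j$ reaches a possible value of $P_j$. Hence the rates are piecewise constant. The lengths of the pieces solve a triangular linear system with the rates as coefficients, so their encoding length is polynomial in that of the system.

**Lemma 2.** *(a) A conditional network of width $k$ has information width at most $k$.*

*(b) In every cell of a branching project, each job $c$ with $M_c>0$ has a non-empty set $A_c$ of available jobs with two properties. Each single job of $A_c$ is a guard of $c$. In every scenario of the cell that contains $c$, all available jobs $j\preceq c$ belong to $A_c$.*

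*For explicit networks and branching projects, the rates of PRR can be computed in time polynomial in the input size and the number of jobs created so far.*

*Proof.* (a) Every cell is a product set. It fixes $X_j$ if $j$ is complete, restricts $X_j$ by $P_j>e_j$ if $j$ is available, and leaves the other outcomes free.

Cover $D_c$ by $k$ chains and append $c$ to each. Let $b_i$ be the lowest incomplete job of chain $i$, and choose an available job $j_i\preceq b_i$. While $j_i$ is not processed, either $b_i$ stays unrevealed, or $b_i=j_i$ makes no progress. Thus the factors of the cell that belong to chain $i$ do not change, and $c$ stays incomplete. So $\{j_1,\dots,j_k\}$ is a guard. In an explicit network, $M_c$ is the mean of a decision tree under a product distribution, which is easy to compute.

(b) We name jobs by their position in the family tree. Let $a(c)=c$ if $c$ has been created, and otherwise let $a(c)$ be its last created ancestor. Let $A_c$ consist of the available jobs $j\preceq a(c)$ in the order known so far.

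The weight $W_c$ depends only on the draws of $a(c)$ and its descendants, and these are independent of all other draws. Nothing more is learned about them while a job of $A_c$ is held back. This gives the first property.

The final order is generated by arcs $i\to i'$ of two kinds. Either $i$ is the parent of $i'$, or $i$ is reached through zero or more marked children from a sibling that precedes $i'$. Here the initial jobs count as siblings. If $i'$ has not been created, then $a(i)=a(i')$. If it has, then $a(i)\to i'$ is an arc that is already known. So a path from an available job $j$ to $c$ maps to a known path from $j$ to $a(c)$. This gives the second property.

All jobs $c$ with the same $a(c)=a$ can use the same guard. Their total posterior weight is the weight of $a$ plus the expected weight of its descendants, conditioned on $P_a>e_a$ if $a$ is available. The expected total weights $v$ generated by the types solve $v=w+Zv$, where $w$ lists the type weights and $Z$ the expected numbers of children. The total posterior weight is obtained from $v$ and the distribution of the type of $a$. ∎

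The next two lemmas hold for any number of machines. Let $e(t)$ and $r(t)$ be the state and rates of ALG. The time at which OPT catches up on job $j$ is
$$\tau_j(t)=\min\{T: e^*_j(T)\ge e_j(t)\}.$$

**Lemma 3.** *We have*
$$m\cdot\mathrm{OPT}\ \ge\ \int_0^\infty\mathbb E\Big[\sum_cW_c\sum_jr_j(t)\,\mathbf 1\{\tau_j(t)\le C^*_c\}\Big]\,dt.\tag{2}$$

*Proof.* The condition $\tau_j(t)\le T$ means $e_j(t)\le e^*_j(T)$. Hence $\int r_j(t)\mathbf 1\{\tau_j(t)\le T\}\,dt\le e_j^*(T)$, and the sum over $j$ is at most $mT$. Take $T=C_c^*$, multiply by $W_c$, sum over $c$ and take expectations. ∎

Fix a cell $H$ of ALG at time $t$, with state $e$. A finite random time $\sigma$ on $H$ is a *hitting time* if, for each $T$, the schedule of OPT on $[0,T]$ determines whether $\sigma\le T$. It is *uninformative about $c$* if
$$\mathbb E\big[W_c\mid H\cap[e^*(T),\omega]\big]=M_c\qquad\text{for all }\omega\in H\text{ and }T<\sigma(\omega).$$

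**Lemma 4** (Comparison Lemma). *(a) If $\sigma,\sigma'$ are hitting times and $\sigma$ is uninformative about $c$, then*
$$\mathbb E\big[W_c\mathbf 1\{\sigma'\le\sigma\}\mid H\big]=M_c\Pr[\sigma'\le\sigma\mid H].$$
*(b) If $B$ is a guard of $c$, then the hitting time $\sigma=\min_{j\in B}\tau_j(t)$ is uninformative about $c$. Moreover, $\sigma\le C_c^*$ whenever $c$ is present.*

*Proof.* (a) For $\omega\in H$, let
$$G(\omega)=H\cap\bigcap_{T<\sigma(\omega)}[e^*(T),\omega].$$
By (F1), OPT has the same schedule on $[0,\sigma(\omega))$ in all scenarios of $G(\omega)$. By continuity of $e^*$, this extends to the closed interval. Thus $\sigma$ and $\mathbf 1\{\sigma'\le\sigma\}$ are constant on $G(\omega)$, and the sets $G(\omega)$ partition $H$.

Each of them has positive probability and is a decreasing intersection of sets on which $W_c$ has mean $M_c$. By dominated convergence, $W_c$ has mean $M_c$ on $G(\omega)$ as well. Summing over the partition proves the claim.

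(b) For $T<\sigma(\omega)$, the state $e'=e\vee e^*(T)$ agrees with $e$ on $B$. By (F2), the set $H\cap[e^*(T),\omega]$ is a disjoint union of cells of $e'$. Since $B$ is a guard, $W_c$ has mean $M_c$ on each of them. Also, $c$ is not complete in $e'$, and hence not in $e^*(T)$. ∎

**Theorem 5.** *For every prior of information width at most $k$, PRR is a $2k$-approximation on a single machine with preemption.*

*Proof.* Fix $t$ and a cell $H$ of PRR with $M>0$. For every job $c$ with $M_c>0$, let $\sigma_c=\min_{j\in B_c}\tau_j(t)$.

Each such job $d$ contributes a rate of at least $M_d/(kM)$ to the job of $B_d$ that attains $\sigma_d$. By Lemma 4, the integrand of (2), conditioned on $H$, is therefore at least
$$\sum_{c,d}\frac{M_d}{kM}\,\mathbb E\big[W_c\mathbf 1\{\sigma_d\le\sigma_c\}\mid H\big]=\frac1{kM}\sum_{c,d}M_cM_d\Pr[\sigma_d\le\sigma_c\mid H]\ \ge\ \frac{M}{2k}.$$
The last step uses $\Pr[\sigma_d\le\sigma_c\mid H]+\Pr[\sigma_c\le\sigma_d\mid H]\ge1$. Integrating and applying (1) proves the theorem. ∎

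As in [10], preemption can be removed by simulation.

**Corollary 6.** *For every prior of information width at most $k$, there is a non-preemptive $2k$-approximation on a single machine. In particular, branching projects admit a $2$-approximation with or without preemption.*

*Proof.* Simulate PRR with the means $P_j$ as processing times; these are known once the jobs are revealed. When the simulation finishes a job, execute that job and pass its outcome to the simulation. Given the scenario, the expected completion time of each job is at most its simulated completion time.

The cost of any non-preemptive policy is at least
$$\mathbb E\Big[\sum_{c,j}W_cY_j\,\mathbf 1\{j\text{ starts before }c\text{ completes}\}\Big].$$
Given the scenario, the indicator is independent of $Y_j$, so $Y_j$ can be replaced by $P_j$. The result is the cost of a randomized policy for processing times $P_j$, which samples the $Y_j$ itself and imitates the given policy. Now apply Theorem 5. ∎

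### 2.1 A matching lower bound

We use the following consequence of the Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer [16].

**Theorem 7** (Manurangsi [13]). *Assume SSEH. For every $\delta>0$, it is NP-hard to distinguish the following cases for a hypergraph with edge set $\mathcal E$.*

- *Yes: the vertices can be split into two halves, each of which fully contains at least $(1/2-\delta)|\mathcal E|$ edges.*
- *No: every set of at most half of the vertices fully contains at most $\delta|\mathcal E|$ edges.*

**Theorem 8.** *Assume SSEH and $\mathrm P\neq\mathrm{NP}$, and fix $k\ge1$ and $\varepsilon>0$. No deterministic polynomial-time policy is a $(2k-\varepsilon)$-approximation for explicit conditional networks of width $k$ on a single machine, with or without preemption.*

*Proof.* We choose a large integer $q$ and then a small $\delta>0$, both depending only on $k$ and $\varepsilon$. Let $h=kq$ and $N=|\mathcal E|^h$. Two tuples in $\mathcal E^h$ *meet* if their edges intersect in every coordinate. Let $u^{(i)}$ be the cyclic shift of the tuple $u$ by $iq$ positions. The network has three kinds of jobs.

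- Each $v\in\mathcal E^h$ is a unit job of weight zero.
- For $u\in\mathcal E^h$ and $0\le i<k$, there is a *test* $(u,i)$ of length and weight zero. Its predecessors are the unit jobs that meet $u^{(i)}$. Its outcome is positive with probability $\theta=\delta/(kN)$.
- For $u\in\mathcal E^h$, a job $c_u$ of length zero succeeds the $k$ tests of $u$. Its weight is $\theta^{-k}/N$ if all of them are positive, and zero otherwise.

This network is explicit and has width $k$. The cost of a policy is the average over $u$ of the expected completion time of $c_u$, given that the tests of $u$ are positive. Under this condition, all other tests are negative with probability at least $1-\delta$. Call that scenario $\omega_u$, and let $\bar C$ be the average over $u$ of the completion time of $c_u$ in $\omega_u$. The cost is at least $(1-\delta)\bar C$.

*No case.* Any two subsets of $\mathcal E$ of density greater than $\delta$ contain intersecting edges. Otherwise their unions would be disjoint, and one union would have at most half of the vertices.

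It follows by induction on $h$ that any two subsets of $\mathcal E^h$ of density greater than $h\delta$ contain tuples that meet. Indeed, in each subset, more than a $\delta$ fraction of the first coordinates have a fiber of density greater than $(h-1)\delta$. Choose two such coordinates that intersect, and apply induction to their fibers.

Run any policy with all tests negative until time $T=(1-2h\delta)N$. The incomplete unit jobs have density at least $2h\delta$, so at most an $h\delta$ fraction of all tuples meet none of them. Hence, for all but a $kh\delta$ fraction of the $u$, no test of $u$ is complete. For these $u$, the run in $\omega_u$ is the same up to time $T$. Thus
$$\bar C\ \ge\ (1-kh\delta)(1-2h\delta)N.\tag{3}$$

*Yes case.* Take families $\mathcal E_1,\mathcal E_2$ of equal size, at least $(1/2-\delta)|\mathcal E|$, inside the two halves. A tuple is *pure* if all its edges lie in $\mathcal E_1\cup\mathcal E_2$. It then has a *pattern* in $\{1,2\}^h$. At most $2h\delta N$ tuples are impure, and each pattern belongs to a *block* of at most $2^{-h}N$ tuples. A pure tuple meets only impure tuples and tuples in its own block.

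Call a pattern *free* if its $k$ shifts are distinct. This holds whenever its $k$ segments of length $q$ are distinct, and so for all but a $k^22^{-q}$ fraction of the patterns. Select one pattern from each orbit of free patterns under shifts. At most $2^h/k$ patterns are selected.

Consider the policy that processes the impure unit jobs, then the selected blocks in uniformly random order, and then the rest. When it first sees a positive test, say of $u$, it immediately processes all remaining predecessors of $c_u$.

Let $u$ be pure with a free pattern. One shift of $u$ lies in a selected block, and the corresponding test is complete by the end of that block. In $\omega_u$, at most $k$ further blocks are then needed to complete $c_u$. Its expected completion time is therefore at most
$$N\Big(2h\delta+\frac1{2k}+(k+1)2^{-h}\Big).$$
In all other cases it is at most $N$. So the optimal cost is at most
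$$N\Big(\frac1{2k}+(k+1)2^{-h}+k^22^{-q}+(4h+1)\delta\Big).\tag{4}$$

For large $q$ and then small $\delta$, the bound (3) exceeds $(2k-\varepsilon)/(1-\delta)$ times (4). We can compute $\bar C$ for a polynomial-time policy by simulating it on the $N$ scenarios $\omega_u$. A $(2k-\varepsilon)$-approximation would thus distinguish the two cases. ∎

## 3 Scheduling on parallel machines

On parallel machines no job can run faster than rate one, so weight may have to be passed on to further jobs. We use the following *filling procedure*, a version of the simultaneous eating rule of Bogomolnaia and Moulin [2].

There are agents whose speeds sum to $M$, and each agent has an ordered list of available jobs. A job is *full* if its rate is one. As a parameter $s$ grows from zero, each agent adds rate, at its own speed, to the first job on its list that is not full. The procedure stops when the total rate is $m$ or no agent can continue.

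At the end, every agent has contributed at most $s$ times its speed. If some job on an agent's list is not full, then that agent has contributed exactly this amount, and the total rate is $m$. In particular, $sM\ge m$ in this case.

Let $L_c$ be the largest total processing time of a chain ending in $c$. Clearly $L_c\le C^*_c$. The next lemma is Graham's argument [7].

**Lemma 9.** *The time before $C_c$ during which all available jobs $j\preceq c$ are full is at most $L_c$.*

*Proof.* Starting from $c$, repeatedly move to a predecessor that completes last. At every time before $C_c$, one job of the resulting chain is available. At the times in question it runs at rate one. ∎

### 3.1 Branching projects

Each job $c$ with $M_c>0$ is an agent with speed $M_c$ and list $A_c$, in any order. As in Lemma 2, agents with the same $a(c)$ can be merged for the computation.

**Theorem 10.** *This policy is a preemptive $3$-approximation for branching projects on identical parallel machines.*

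*Proof.* Call $c$ *hungry* if some job of $A_c$ is not full. By Lemmas 2(b) and 9, the jobs that are not hungry contribute at most $\mathbb E[\sum_cW_cL_c]\le\mathrm{OPT}$ to (1).

Fix $t$ and a cell $H$ in which the hungry jobs have total posterior weight $U>0$. Then $\sum_jr_j=m$ and $sU\le m$. Let $x_{ci}$ be the rate that $c$ contributes to $i\in A_c$, so that $\sum_ix_{ci}/(sM_c)\le1$.

Each $\{i\}\subseteq A_c$ is a guard of $c$. By Lemma 4, the integrand of (2), conditioned on $H$, is at least
$$\sum_{c,i}\frac{x_{ci}}{sM_c}\sum_jr_j\,\mathbb E\big[W_c\mathbf 1\{\tau_j\le\tau_i\}\mid H\big]=\frac1s\sum_{i,j}r_ir_j\Pr[\tau_j\le\tau_i\mid H]\ \ge\ \frac{m^2}{2s}\ \ge\ \frac{mU}2 .$$
Hence the hungry jobs contribute at most $2\,\mathrm{OPT}$ to (1). ∎

Without preemption, we let a job earn its start, in the spirit of the delay list algorithm [4, 17]. Let $\gamma=16(1+\Delta)$. Every available job has an account. Once the account of $j$ reaches $P_j$, the job starts as soon as a machine is free.

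The accounts are *frozen* while all machines are busy. At other times they grow at the rates $r_j$ of the filling procedure, with two changes: a job is full at rate $1/\gamma$, and jobs that have started are removed from the lists.

**Theorem 11.** *If $\mathrm{Var}[Y_j\mid\omega]\le\Delta P_j^2$ for all jobs, then this policy is a non-preemptive $(32\Delta+42)$-approximation for branching projects on identical parallel machines.*

*Proof.* We split the time before $C_c$ into frozen time, unfrozen time in which $c$ is hungry, and the rest.

*Frozen time.* It is at most $\frac1m\sum_jY_j\mathbf 1\{j\text{ starts before }c\text{ completes}\}$. Given the scenario, each indicator is independent of $Y_j$, so in expectation we may replace $Y_j$ by $P_j$; this step is standard [15]. All these jobs have filled their accounts, at a total rate of at most $m$. Thus the expected frozen time is at most the expected unfrozen time.

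*Unfrozen time in which $c$ is not hungry.* The available job on the chain from the proof of Lemma 9 is either running or earning at rate $1/\gamma$. So this time is at most $\sum(Y_j+\gamma P_j)$, summed along the chain. Given the scenario, both $L_c$ and the expected longest chain with respect to $Y$ are at most $\mathbb E[C^*_c\mid\omega]$. This part contributes at most $(1+\gamma)\mathrm{OPT}$.

*Unfrozen time in which $c$ is hungry.* Let OPT use a separate, conditionally independent draw $Y^*$ of the durations. Put $\xi_j=Y^*_j/P_j$ for jobs with $P_j>0$. Since $\int r_j(t)\,dt\le P_j$,
$$mC^*_c\ \ge\ \int_0^\infty\sum_jr_j(t)\,\xi_j\,\mathbf 1\{C^*_j\le C^*_c\}\,dt.\tag{5}$$

Fix an unfrozen time and a history $H$ of ALG in which the hungry jobs have total posterior weight $U>0$. Write $j\le^*i$ if OPT starts $j$ no later than $i$ in its sequence of decisions. When OPT starts $i\in A_c$, all but at most $m$ of the jobs $j\le^*i$ are complete. By the Cauchy–Schwarz inequality, the integrand in (5) is at least
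$$\sum_jr_j\xi_j\mathbf 1\{j\le^*i\}-\Big(m\sum_jr_j^2\xi_j^2\Big)^{1/2}.$$
Given the scenario and $H$, the variable $\xi_j$ has mean one and is independent of the event $j\le^*i$. The square root has mean at most $(m\cdot\frac m\gamma(1+\Delta))^{1/2}=m/4$.

Next, generate all durations from uniform random variables that are independent of the scenario, and condition on these variables. The history of either policy is then a cell, whose state equals $P_j$ on its complete jobs and zero elsewhere. The event $j\le^*i$ is determined by the cell of OPT when it starts $i$. At that point $i$ is incomplete in both states. Since $\{i\}$ is a guard, (F2) shows that $W_c$ has mean $M_c$ on the intersection of the two cells. Hence
$$\mathbb E[W_c\mathbf 1\{j\le^*i\}\mid H]=M_c\Pr[j\le^*i\mid H].$$

Now multiply the integrand in (5) by $W_c$, average over $i$ with the coefficients $x_{ci}/(sM_c)$, and sum over $c$. The conditional expectation is at least
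$$\frac1s\sum_ir_i\Big(\sum_jr_j\Pr[j\le^*i\mid H]-\frac m4\Big)\ \ge\ \frac{m^2}{4s}\ \ge\ \frac{mU}4.$$
So this part contributes at most $4\,\mathrm{OPT}$. Altogether, $\mathrm{ALG}\le2(5+\gamma)\mathrm{OPT}$. ∎

### 3.2 Conditional networks

In a conditional network, it is not enough to process guards.

**Example 2.** Let $b_1\prec\dots\prec b_m\prec c$ have length zero, and give each $b_i$ its own unit predecessor. Job $c$ has positive weight only if all $b_i$ have positive outcomes. The guard from Lemma 2 is a single job at any time. Processing only this guard completes $c$ at time $m$, whereas time one is possible.

A policy must therefore speculate on work that may turn out to be useless. The competitor may avoid that work, so we cannot simply charge it as in (2). We will show that speculation is harmful only if the posterior weight becomes much more concentrated, and we bound this effect by an entropy argument.

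Cover each $D_c$ by exactly $k$ chains, allowing repetitions, and append $c$ to each. For chain $i$ of $c$, there is an agent $(c,i)$ with speed $M_c/k$. Its list contains all available jobs $j\preceq c$, sorted by the lowest chain element $b$ with $j\preceq b$. Let $\pi_c(t)=M_c(t)/M(t)$. For every $b$ on the chain, the filling procedure guarantees:

- **(F3)** Either all available jobs $j\preceq b$ are full, or agent $(c,i)$ contributes a rate of at least $m\pi_c/k$ to these jobs.

**Theorem 12.** *For conditional networks of width $k$ with $n\ge2$ potential jobs on identical parallel machines, this preemptive policy has a guarantee of*
$$32\Big(Kk+1+\frac{8\ln n}{\ln K-1}\Big)\qquad\text{for every }K\text{ with }\ln K>1.$$
*In particular, the guarantee is $O(k+\log n)$, and it is $O(\log n/\log\log n)$ for fixed $k$.*

*Proof.* Let $\eta=\min\{1,(\ln K-1)/(8\ln n)\}$. For $l\in\mathbb Z$, let $t_l=(1+\eta)^l$, and let $I_l=[t_{l-1},t_l)$ have length $\ell_l$. Put
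$$\Lambda=\sum_l\ell_l\,\mathbb E[M(t_l)].$$
Since $\mathbb E[M(t)]$ is non-increasing and $\ell_{l+1}=(1+\eta)\ell_l$, equation (1) gives $\Lambda\le\mathrm{ALG}\le2\Lambda$. These quantities are finite.

Consider a job $c$ with $M_c(t_l)>0$. Let $b_i$ be the lowest job of its $i$th chain that is incomplete at time $t_l$. We call $c$

- *deep* if, for some $i$, all available jobs $j\preceq b_i$ are full for more than $\ell_l/4$ time units of $I_l$;
- *rising* if $\pi_c(t)<\pi_c(t_l)/K$ for at least half of $I_l$;
- *steady* if it is neither deep nor rising.

These properties are determined by the cell at time $t_l$. We bound the contribution of each kind of job to $\Lambda$.

*Deep jobs.* If $c$ is deep, then $\ell_l<4L_c$ by Lemma 9 applied to $b_i$. The lengths $\ell_l$ below $4L_c$ sum to at most $4L_c(1+\eta)/\eta\le8L_c/\eta$. So deep jobs contribute at most $(8/\eta)\,\mathrm{OPT}$.

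*Steady jobs.* Fix a cell $H$ at time $t_l$, with state $e$. Let $S_l$ be the total posterior weight of the steady jobs. By (F3), every agent $(c,i)$ of a steady job supplies, during $I_l$, at least
$$\frac{\ell_l}4\cdot\frac{m\,\pi_c(t_l)}{Kk}\tag{6}$$
units of processing to jobs $j\preceq b_i$. Define the hitting time
$$\sigma_c=\min_i\ \min\{T: e^*_j(T)\ge e_j\text{ for all }j\preceq b_i\}.$$

We claim that $\sigma_c$ is uninformative about $c$ and that $\sigma_c\le C^*_c$. Let $T<\sigma_c$. For each $i$, some $j\preceq b_i$ has $e^*_j(T)<e_j\le P_j$. If $j\ne b_i$, then OPT has not revealed $b_i$. If $j=b_i$, then OPT has processed less of $b_i$ than ALG has. In both cases OPT has not completed $c$, and its cell adds no restriction to $H$ on any outcome of chain $i$. Since cells are product sets, the claim follows.

Suppose that $c$ and $d$ are steady and $\sigma_d\le\sigma_c$. Then the processing (6) of one agent of $d$ goes to jobs $j$ at times $t$ with $\tau_j(t)\le\sigma_d\le C^*_c$. By Lemma 4(a), the part of (2) over $I_l$, conditioned on $H$, is at least
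$$\frac{\ell_l\,m}{4Kk\,M(t_l)}\sum_{c,d\text{ steady}}M_c(t_l)M_d(t_l)\Pr[\sigma_d\le\sigma_c\mid H]\ \ge\ \frac{\ell_l\,m\,S_l^2}{8Kk\,M(t_l)}.$$
Here and below, cells with $M(t_l)=0$ contribute zero. Using $S_l\le M(t_l)/4+S_l^2/M(t_l)$ and summing over $l$, we see that steady jobs contribute at most $\Lambda/4+8Kk\,\mathrm{OPT}$.

*Rising jobs.* Let
$$\varphi(t)=\mathbb E\Big[\sum_cM_c(t)\ln\frac1{\pi_c(t)}\Big].$$
The entropy of $\pi(t)$ is at most $\ln n$, so $0\le\varphi(t)\le\mathbb E[M(t)]\ln n$.

For $t\le u$, the expectation of $M_c(u)$ given the cell at time $t$ is at most $M_c(t)$. Hence $\varphi(t)\ge\mathbb E[\sum_cM_c(u)\ln(1/\pi_c(t))]$. Since the shares sum to one, we obtain
$$\varphi(t)-\varphi(u)\ \ge\ \mathbb E\Big[M(u)\sum_c\Big(\pi_c(u)\ln\frac{\pi_c(u)}{\pi_c(t)}-\pi_c(u)+\pi_c(t)\Big)\Big].$$
Every term of the inner sum is non-negative, so $\varphi$ is non-increasing. A term with $\pi_c(t)<\pi_c(u)/K$ is at least $(\ln K-1)\pi_c(u)$.

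Take $u=t_l$ and integrate over $t\in I_l$. If $R_l$ is the total posterior weight of the rising jobs, this gives
$$\tfrac12(\ln K-1)\,\ell_l\,\mathbb E[R_l]\ \le\ \ell_l\big(\varphi(t_{l-1})-\varphi(t_l)\big).$$
Because $\ell_{l+1}=(1+\eta)\ell_l$, the right-hand sides sum to $\eta\sum_l\ell_l\varphi(t_l)\le\eta\Lambda\ln n$. By the choice of $\eta$, rising jobs contribute at most $\Lambda/4$.

Adding the three contributions gives
$$\Lambda\le\frac\Lambda2+\Big(8Kk+\frac8\eta\Big)\mathrm{OPT},$$
and therefore $\mathrm{ALG}\le32(Kk+1/\eta)\,\mathrm{OPT}$. The policy does not depend on $K$. The two special cases follow from $\ln K=2$ and, for large $n$, from $K=\sqrt{\ln n}$. ∎

## 4 Conclusion

When the scheduler and its benchmark share a prior on the precedence graph, the linear ratio of [14] can be replaced by a bound in terms of the information width. On a single machine this bound is $2k$. Under SSEH and $\mathrm P\ne\mathrm{NP}$, it is the exact threshold for deterministic polynomial-time policies on explicit conditional networks.

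We have not shown that the bounds for parallel machines are tight. The main question is whether the term in $n$ in Theorem 12, which pays for speculation, is necessary. Our policy uses processing time distributions only through the posterior weights, and a policy that also identifies long jobs early might do better. Non-preemptive scheduling of general conditional networks on parallel machines also remains open.
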